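# Smoothing without spurious local minimizers: arbitrary compact feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein proved that mollification preserves the Karush–Kuhn–Tucker points and Morse indices of regular, nondegenerate nonlinear programs. Already for unions of polyhedra, however, mollification can create local minimizers. We show that every compact set in $\mathbb R^n$, $n\ge2$, is a limit of sets given by one regular polynomial inequality which avoid this defect for all $C^2$ objectives at once. Away from the critical points of the objective, each local minimizer of the smoothed problem is close to a strict local minimizer of a nearby objective on the original set. For semialgebraic sets, sufficiently fine smoothings preserve the homotopy type and, for almost every linear perturbation of the objective, the local minimizers correspond one-to-one. We also approximate any continuous function on a compact set by a polynomial which, in the same approximate sense, creates neither local minimizers nor local maximizers under any linear perturbation.

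**Keywords** Nonsmooth optimization · Smoothing · Local minimizer · Second order conditions · Polynomial approximation

**AMS subject classifications** 90C31 · 90C26 · 49J52 · 41A29

## 1 Introduction

We consider the optimization problem

$$P:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad x\in M,$$

where $n\ge2$, $f\in C^2(\mathbb R^n,\mathbb R)$, and $M$ is nonempty and compact. No description of $M$ by constraints is assumed.

In [14, 15] Jongen and Stein treat sets $M$ given by finitely or infinitely many smooth inequalities under the Mangasarian–Fromovitz constraint qualification. They mollify the minimum of the constraint functions and obtain a single smooth inequality. If all Karush–Kuhn–Tucker (KKT) points of $P$ are nondegenerate, then they correspond to those of the smoothed problem, with equal Morse indices. As in [13], the purpose is global optimization. The min-max digraph, whose nodes are the local minimizers and maximizers, can be studied on the smoothed problem because smoothing adds no nodes.

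Feasible sets in disjunctive, complementarity constrained, bilevel and generalized semi-infinite optimization lie outside this theory. Mollification can indeed fail there: in Example 3.11 it creates local minimizers on a union of polyhedra, for an open set of linear objectives. This raises the question which feasible sets can be smoothed without creating local minimizers.

We show that all compact sets can, and that the smoothing need not depend on $f$ (Theorem 3.2). Away from the critical points of $f$, every local minimizer of the smoothed problem stems from a strict local minimizer on $M$ of a slightly perturbed objective, and nondegenerate local minimizers do not split. For semialgebraic $M$ and almost every linear perturbation of $f$, this gives a bijection between local minimizers once the smoothing is fine enough (Theorem 3.3). The latter result covers the closures of all bounded feasible sets of the problem classes above with polynomial data, without any constraint qualification.

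For a nonsmooth objective there is a further difficulty. Its local minimizers belong to its epigraph and its local maximizers to its hypograph, and one smooth graph has to serve both. We achieve this for every continuous function and all its linear perturbations (Theorem 3.4), by solving an elliptic equation between two one-sided smoothings.

Earlier smoothing results for general data control first derivatives. The approximations of epi-Lipschitzian sets in [6] and of Lipschitz functions in [8] lead to Clarke stationary limits, which need not be minimizers. Minimizers are controlled in the convex case [2], and by regularizations tailored to one problem class, such as [17] for complementarity constraints. Functions without local extrema, in the sense of Lebesgue monotonicity, are smoothed in [19] and, by a double obstacle problem, in [21]. These results concern one function and not all its perturbations.

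Our one-sided construction uses ideas from complex analysis. Bungart [5] approximates $q$-plurisubharmonic functions by piecewise smooth ones (see [20] for a real version), and Diederich and Fornæss [9] round the resulting corners. We combine these ideas with Perron's method as presented in [7]. Smoothed finite minima are also used in [16] to approximate semiconcave functions. Our nondegeneracy concept and the genericity argument are modelled on the active manifolds of [10].

The results below are existence theorems. They give no degree bounds, and they assert no correspondence for KKT points of positive Morse index.

## 2 Preliminaries

### 2.1 Regularity concepts

We write $|\cdot|$ for the Euclidean and the spectral norm, $B(x,r)$ for open balls, $X\preceq Y$ if $Y-X$ is positive semidefinite, and $d=\operatorname{dist}(\cdot,M)$.

Consider the minimization of $f$ subject to one smooth inequality $G\ge0$. The *Linear Independence Constraint Qualification* (LICQ) means that $\nabla G\ne0$ at the zeros of $G$. A feasible point $y$ is a *second order point* if, for some $\mu\ge0$,

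$$\nabla f(y)=\mu\nabla G(y),\qquad \mu G(y)=0,\qquad D^2f(y)-\mu D^2G(y)\succeq0\ \text{ on } T.$$

Here $T=\nabla G(y)^\perp$ if $G(y)=0$, and $T=\mathbb R^n$ otherwise. Under LICQ every local minimizer is a second order point. If the matrix is positive definite on $T$ and $\mu+G(y)>0$, then $y$ is a *nondegenerate KKT point of Morse index zero*, and hence a strict local minimizer.

For a general set $M$ we need a geometric version of this notion. The unit normal bundle of a $C^2$ submanifold $A\subset\mathbb R^n$ with $\dim A<n$ is the $(n-1)$-dimensional $C^1$ manifold

$$NA=\{(x,\nu)\,|\ x\in A,\ |\nu|=1,\ \nu\perp T_xA\}.$$

**Definition 2.1** *A $C^2$ manifold $A\subset M$ is* active *at $(\bar x,\bar\nu)\in NA$ if there is some $\rho>0$ such that*

$$d(x+s\nu)=s\iff(x,\nu)\in NA\tag{2.1}$$

*holds for all $x\in M\cap B(\bar x,\rho)$, all unit vectors $\nu\in B(\bar\nu,\rho)$ and all $s\in(0,\rho]$. A point $\bar x\in M$ is a* nondegenerate local minimizer *of $P$ in either of the following cases:*

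*(i) $\bar x$ is an interior point of $M$, $\nabla f(\bar x)=0$, and $D^2f(\bar x)$ is positive definite.*

*(ii) $\nabla f(\bar x)=-\bar\mu\bar\nu$ with $\bar\mu>0$, some manifold $A$ is active at $(\bar x,\bar\nu)$, and the Hessian of $f|_A$ at $\bar x$ is positive definite.*

In a nonlinear program, LICQ and strict complementarity make the common zero set of the active constraints an active manifold. So Definition 2.1 includes the nondegenerate local minimizers of [15].

We recall two facts about submanifolds. For $(x,\nu)\in NA$ let $S_{x,\nu}$ be the symmetric operator on $T_xA$ with $\gamma'(0)^\top S_{x,\nu}\gamma'(0)=\nu^\top\gamma''(0)$ for curves $\gamma$ in $A$ with $\gamma(0)=x$. Near a point of $A$ the nearest point projection onto $A$ is $C^1$, and $d_A=\operatorname{dist}(\cdot,A)$ is $C^2$ off $A$ [11]. For small $s>0$ we have $\nabla d_A(x+s\nu)=\nu$ and

$$D^2d_A(x+s\nu)=-S_{x,\nu}(I-sS_{x,\nu})^{-1}\ \oplus\ \tfrac1s(I-\nu\nu^\top)\tag{2.2}$$

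with respect to $T_xA\oplus(T_xA)^\perp$. Secondly, consider the $C^1$ maps

$$\Psi_r:NA\times\mathbb R\to\mathbb R^n,\qquad (x,\nu,\mu)\mapsto\nabla f(x+r\nu)+\mu\nu .\tag{2.3}$$

At a zero of $\Psi_0$ with $\mu>0$, the Hessian of $f|_A$ is $D^2f(x)|_{T_xA}-\mu S_{x,\nu}$. It is nonsingular if and only if the derivative of $\Psi_0$ is.

**Lemma 2.2** *A nondegenerate local minimizer of $P$ is a strict local minimizer.*

*Proof* Only case (ii) needs an argument. Let $z\in M\setminus A$ tend to $\bar x$. Let $x$ be its nearest point in $A$, let $e=(z-x)/|z-x|$, and let $v$ be the component of $\bar\nu$ normal to $A$ at $x$. For a small fixed $\gamma>0$, (2.1) applies to the normalization $\nu$ of $v+\gamma e$. Hence $z\notin B(x+\rho\nu,\rho)$, that is, $\nu^\top e\le|z-x|/(2\rho)$. This gives $\bar\nu^\top e=v^\top e\le-\gamma+o(1)$, so that $f(z)>f(x)$. Since $\bar x$ is a strict local minimizer of $f|_A$, the assertion follows. □

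### 2.2 Jets

The *jet* of a $C^2$ function $\phi$ at $x$ is $j\phi(x)=(x,\nabla\phi(x),D^2\phi(x))$. The distance of two jets is the largest of the distances of their three components. For a function $F$ on an open set, put

$$J^-F=\{j\psi(x)\,|\ \psi\in C^2,\ F-\psi\text{ has a local minimum at }x\},$$

and define $J^+F$ in the same way with local maxima. A set of jets is *downward closed* if, along with $(x,p,Y)$, it contains all $(x,p,X)$ with $X\preceq Y$. The set $J^-F$ is downward closed, and so are its metric neighborhoods.

**Theorem 2.3 ([7, Theorem 3.2])** *Let $V$ be upper semicontinuous and $F$ continuous on an open set. Let $V(x)-F(y)-\frac\alpha2|x-y|^2$ have a local maximum at $(\hat x,\hat y)$, and put $p=\alpha(\hat x-\hat y)$. Then there are matrices $X\preceq Y$ such that $(\hat y,p,Y)$ is a limit of jets in $J^-F$, and $(\hat x,p,X)$ is a limit of jets $(x_k,p_k,X_k)\in J^+V$ with $V(x_k)\to V(\hat x)$.*

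### 2.3 Elliptic equations

The following facts are needed only for Theorem 3.4.

**Theorem 2.4** *Let $D$ be an open ball.*

*(a) Let the symmetric matrix $a(x,z)$ and the scalar $b(x,z,p)$ be smooth functions of $x\in\overline D$, $z\in\mathbb R$, $p\in\mathbb R^n$, bounded together with their first derivatives, and let $a$ be uniformly positive definite. Then $\operatorname{tr}(a(x,u)D^2u)=b(x,u,\nabla u)$ has a solution $u\in C^\infty(\overline D)$ with any prescribed smooth boundary values.*

*(b) Let $Lh=\operatorname{tr}(a(x)D^2h)$ with $a$ smooth and positive definite on $D$, and let $B$ be an open ball with $\overline B\subset D$. Then each smooth solution of $Lh=0$ on $B$ is a limit of solutions on $D$, locally uniformly on $B$ with all derivatives.*

By the Leray–Schauder theorem [12, Theorem 11.4], part (a) follows from a uniform $C^{1,\beta}$ bound for the problems in which $b$ and the boundary values are multiplied by a factor in $[0,1]$. Their solutions are uniformly bounded [12, Theorem 3.7] and uniformly Hölder continuous [12, Corollary 9.29]. So the coefficients $a(x,u(x))$ have a fixed modulus of continuity, and the $W^{2,p}$ estimate [12, Theorem 9.13] with $p>n$ gives the bound. Smoothness follows from Schauder theory. Part (b) is the Lax–Malgrange approximation theorem [18]. Its unique continuation hypothesis holds by [1].

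## 3 The smoothing approach

### 3.1 Main results

Our only standing hypothesis is the following.

**Assumption 3.1** *We have $n\ge2$, and $M\subset\mathbb R^n$ is nonempty and compact.*

Given a function $G^\varepsilon$, we put $M^\varepsilon=\{x\in\mathbb R^n|\ G^\varepsilon(x)\ge0\}$ and

$$P^\varepsilon:\qquad\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad G^\varepsilon(x)\ge0 .$$

**Theorem 3.2** *There are polynomials $G^\varepsilon$, $0<\varepsilon<1$, depending only on $M$ and $\varepsilon$, such that the following assertions hold for every $f\in C^2(\mathbb R^n,\mathbb R)$.*

*(a) We have $M\subset M^\varepsilon\subset M+B(0,\varepsilon)$, and LICQ holds everywhere in $M^\varepsilon$.*

*(b) Let $y$ be a second order point of $P^\varepsilon$ with $\varepsilon|D^2f(y)|<|\nabla f(y)|$. Then some polynomial $q$ of degree at most two has a strict local minimizer $x$ on $M$ with*

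$$|x-y|\le\varepsilon,\qquad|\nabla q(x)-\nabla f(y)|\le\varepsilon|\nabla f(y)|,\qquad|D^2q(x)-D^2f(y)|\le\varepsilon|D^2f(y)| .$$

*(c) Each nondegenerate local minimizer $\bar x$ of $P$ has a neighborhood which, for all sufficiently small $\varepsilon$, contains exactly one second order point $x^\varepsilon$ of $P^\varepsilon$. It is a nondegenerate KKT point of Morse index zero, and $x^\varepsilon\to\bar x$ for $\varepsilon\to0$.*

Part (b) is not asymptotic. For example, with one fixed $\varepsilon$ it applies to all nonzero linear objectives, and then $q$ may be taken linear as well. Conversely, by part (a), every strict local minimizer of a continuous function on $M$ is a limit of local minimizers on $M^\varepsilon$.

**Theorem 3.3** *If $M$ is semialgebraic, the polynomials in Theorem 3.2 can be chosen with the following additional properties.*

*(a) For all sufficiently small $\varepsilon$, the inclusion $M\subset M^\varepsilon$ is a homotopy equivalence.*

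*(b) Let $f_0\in C^2(\mathbb R^n,\mathbb R)$ be arbitrary. For almost every $c\in\mathbb R^n$, the problem $P$ with $f(x)=f_0(x)+c^\top x$ has finitely many local minimizers, and all are nondegenerate. For all sufficiently small $\varepsilon$, depending on $f$, the map $\bar x\mapsto x^\varepsilon$ is a bijection from them onto the local minimizers of $P^\varepsilon$, and $P^\varepsilon$ has no other second order points.*

Since $M^\varepsilon$ does not depend on $f$, both theorems also apply to $-f$. In the situation of Theorem 3.3(b), the smoothing thus preserves the whole node set of the min-max digraph for almost every $c$.

**Theorem 3.4** *Let $F:\mathbb R^n\to\mathbb R$ be continuous, $K\subset\mathbb R^n$ compact, and $\varepsilon>0$. Then there is a polynomial $u$ with $|u-F|<\varepsilon$ on $K$ such that, for every $c\in\mathbb R^n$:*

*(a) For each local minimizer $y\in K$ of $u(x)-c^\top x$ there are $c'\in B(c,\varepsilon)$ and a strict local minimizer of $F(x)-c'^\top x$ in $B(y,\varepsilon)$.*

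*(b) The same holds with maximizers in place of minimizers.*

Theorem 3.4 locates the extrema but does not count them. The passage from $c$ to $c'$ cannot be avoided, even for convex $F$ and $u\in C^2$ (Example 3.12).

Sections 3.2 and 3.3 provide two tools common to all three proofs. Theorem 3.2 is proved in Sects. 3.4–3.6, Theorem 3.3 in Sect. 3.7, and Theorem 3.4 in Sect. 3.8.

### 3.2 Approximation by a finite min-function

A function in a finite minimum is called *active* at the points where it attains the minimum. The next result replaces an arbitrary continuous function by a finite min-function with almost no new jets.

**Proposition 3.5** *Let $D$ be open and bounded, and let $\delta,\kappa>0$. Let $F,W_0\in C(\overline D)$ satisfy $W_0>F$ on $\overline D$ and $W_0<F+\delta$ on $\partial D$. Then there are $\phi_1,\dots,\phi_N\in C^\infty(\mathbb R^n)$, $N\ge0$, such that $W=\min(W_0,\phi_1,\dots,\phi_N)$ satisfies $F<W<F+\delta$ on $\overline D$ and*

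$$\operatorname{dist}(j\phi_i(x),J^-F)<\kappa\quad\text{whenever $\phi_i$ is active at }x\in\overline D.\tag{3.1}$$

*Proof* Let $\mathcal W$ be the class of all functions $W$ of this form which satisfy $W>F$ and (3.1). It contains $W_0$ and is closed under finite minima. Its pointwise infimum $V$ is upper semicontinuous, with $F\le V\le W_0$. By compactness, if a continuous function exceeds $V$ on a compact set, then it exceeds some $W\in\mathcal W$ there. So it suffices to show $V<F+\delta$ on $\overline D$.

Assume $\max(V-F)\ge\delta$. Let $(x_\alpha,y_\alpha)$ maximize $V(x)-F(y)-\frac\alpha2|x-y|^2$ on $\overline D\times\overline D$. Then $V(x_\alpha)-F(y_\alpha)\ge\delta$, and $|x_\alpha-y_\alpha|\to0$ for $\alpha\to\infty$. All cluster points satisfy $V-F\ge\delta$ and therefore lie in $D$. For large $\alpha$ we thus have $x_\alpha,y_\alpha\in D$, $|x_\alpha-y_\alpha|<\kappa$ and $V(x_\alpha)>F(x_\alpha)$.

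Apply Theorem 2.3. As $J^-F$ is downward closed, $(y_\alpha,p,X)$ lies in its closure. Hence there is a point $\bar x\in D$ with $V(\bar x)>F(\bar x)$ at which some jet in $J^+V$ has distance less than $\kappa$ from $J^-F$.

Increasing the matrix of this jet slightly, we obtain a quadratic polynomial $\phi$ with $\phi(\bar x)=V(\bar x)$ and a closed ball $\overline{B(\bar x,2\rho)}\subset D$ on which

$$\phi>F,\qquad\operatorname{dist}(j\phi,J^-F)<\kappa,\qquad\phi>V\ \text{ except at }\bar x.$$

Choose $W\in\mathcal W$ with $W<\phi$ on the annulus $\rho\le|x-\bar x|\le2\rho$. Choose $s>0$ such that $\phi-s$ still exceeds $F$ on the ball and $W$ on the annulus. Let $\chi$ be a smooth cutoff function which equals one on $B(\bar x,\rho)$ and is supported in $B(\bar x,2\rho)$, and put

$$\tilde\phi=\chi\,(\phi-s)+(1-\chi)(1+\max W).$$

Then $\tilde\phi>W$ on $\overline D\setminus B(\bar x,\rho)$, so that $\min(W,\tilde\phi)\in\mathcal W$. But $\tilde\phi(\bar x)<V(\bar x)$, a contradiction. □

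### 3.3 Rounding the min-function

**Lemma 3.6** *Let $W=\min_i\phi_i$ with finitely many $\phi_i\in C^\infty(\mathbb R^n)$, let $C$ be compact, and let $\Lambda>0$. Let $\mathcal J$ be an open, downward closed set of jets which contains $j\phi_i(x)$ whenever $\phi_i$ is active at $x\in C$. Then $W$ is a uniform limit of functions $w\in C^\infty(\mathbb R^n)$ with the following properties.*

*(a) At each $x\in C$, either $jw(x)\in\mathcal J$ or $D^2w(x)$ has a negative eigenvalue.*

*(b) At each zero $x\in C$ of $w$ we have $\nabla w(x)\ne0$. Moreover, either $jw(x)\in\mathcal J$, or $e^\top D^2w(x)e<-\Lambda|\nabla w(x)|$ for some unit vector $e\perp\nabla w(x)$.*

*(c) If a given continuous vector field $\xi$ satisfies $\xi^\top\nabla\phi_i>0$ wherever $\phi_i$ is active in $C$, for all $i$, then $\xi^\top\nabla w>0$ on $C$.*

*(d) On a given compact set on which only one $\phi_i$ is active, the convergence includes first and second derivatives.*

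*Proof* By compactness, the hypotheses persist when small constants are added to the $\phi_i$. By Sard's theorem we may therefore assume that zero is a regular value of each $\phi_i-\phi_j$, $i\ne j$, and of each map $(\phi_i)_{i\in I}$. The gradients of the active functions are then pairwise distinct everywhere, and linearly independent at the zeros of $W$.

For $t>0$ put $w_t=-t\ln\sum_i\exp(-\phi_i/t)$. Then $w_t\to W$ uniformly for $t\to0$. The weights $\theta_i=\exp((w_t-\phi_i)/t)$ sum to one, and with $\Delta_{ij}=\nabla\phi_i-\nabla\phi_j$ we have

$$\nabla w_t=\sum_i\theta_i\nabla\phi_i,\qquad D^2w_t=\sum_i\theta_iD^2\phi_i-\frac1t\sum_{i<j}\theta_i\theta_j\,\Delta_{ij}\Delta_{ij}^\top.\tag{3.2}$$

These formulae have the same structure as those of [15, Proposition 3.10]. The weights of inactive functions decay exponentially, which gives (d).

Assume that (a), (b) or (c) fails for $w_{t_k}$ at points $x_k\in C$, with $t_k\to0$. We may assume $x_k\to x$ and that the weights converge to some $\bar\theta$, which is supported on the indices active at $x$. The gradients converge to $p=\sum_i\bar\theta_i\nabla\phi_i(x)$. In case (c) this contradicts $\xi(x)^\top p>0$.

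In case (a) the Hessians are positive semidefinite. Taking traces in (3.2) gives $\bar\theta_i\bar\theta_j|\Delta_{ij}(x)|^2=0$. So only one weight $\bar\theta_i$ is nonzero.

In case (b) we have $W(x)=0$, so $p\ne0$ by linear independence. For large $k$ it must thus be the second assertion which fails, and the Hessians are bounded below on $\nabla w_{t_k}(x_k)^\perp$. Taking traces on these hyperplanes shows that $\Delta_{ij}(x)$ is parallel to $p$ whenever $\bar\theta_i\bar\theta_j>0$. For $i\ne j$ this contradicts linear independence, since the coefficients of $p$ are nonnegative. Again only one weight $\bar\theta_i$ is nonzero.

In both cases the jets $(x_k,\nabla w_{t_k}(x_k),\sum_l\theta_lD^2\phi_l(x_k))$ converge to $j\phi_i(x)\in\mathcal J$. As $\mathcal J$ is open and downward closed, (3.2) yields $jw_{t_k}(x_k)\in\mathcal J$ for large $k$, a contradiction. □

### 3.4 The construction of $G^\varepsilon$

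Fix $R>2$ with $M\subset B(0,R-2)$, and let $D=B(0,R)$. For $0<\varepsilon<1$ choose

$$r=\frac\varepsilon4,\qquad0<\sigma\le r^3,\qquad\kappa=\frac{\sigma}{(R+1)^2},\qquad\Sigma=\{y\,|\ |d(y)-r|\le\sigma\}.$$

We call $r$ *regular* if the Clarke subdifferential $\partial d(y)$ does not contain zero for any $y$ with $d(y)=r$. In that case separation and a partition of unity give a smooth vector field $\xi$ with $\xi(y)^\top p>1$ for all such $y$ and all $p\in\partial d(y)$. By upper semicontinuity we can, and do, choose $\sigma$ so small that

$$\xi(y)^\top v>1\quad\text{whenever}\quad y\in\Sigma,\quad|z-y|\le\sigma,\quad\operatorname{dist}(v,\partial d(z))\le\sigma.\tag{3.3}$$

On $\overline D$ we define

$$F(x)=\min(d(x),2r)-r-\kappa|x|^2,$$

and we let $\mathcal J$ be the set of jets at distance less than $\kappa$ from $J^-F$.

**Lemma 3.7** *Let $y\in\Sigma$ and $(y,v,Y)\in\mathcal J$. Then there are $(z,p,X)\in J^-d$ and $x\in M$ with*

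$$|p|=1,\qquad z=x+d(z)p,\qquad|z-y|<\sigma,\qquad|p-v|<\sigma,\qquad X\succeq Y+\kappa I.$$

*Proof* Take $(z,v',Y')\in J^-F$ at distance less than $\kappa$ from the given jet. Since $0<d(z)<2r$, the jet $(z,p,X)=(z,v'+2\kappa z,Y'+2\kappa I)$ lies in $J^-d$, and it satisfies the three estimates. Let $x\in M$ be nearest to $z$. We have $d\le|\cdot-x|$ with equality at $z$, so that $p=(z-x)/|z-x|$. □

Where $d$ is already smooth, we want to leave it almost unchanged. To this end we use the compact, possibly empty, sets

$$K_0=\{y\,|\ d(y)=r,\ d\text{ is $C^2$ on }B(y,2r^2)\},\qquad K_1=K_0+\overline{B(0,r^2)}.$$

**Proposition 3.8** *There is a polynomial $g$ with the following properties.*

*(a) We have $g<0$ where $d\le r-\sigma$, and $g>0$ where $d\ge r+\sigma$.*

*(b) At each zero $y$ of $g$ we have $\nabla g(y)\ne0$. Moreover, either $jg(y)\in\mathcal J$, or $e^\top D^2g(y)e<-|\nabla g(y)|/\varepsilon$ for some unit vector $e\perp\nabla g(y)$.*

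*(c) On $K_1$, the values, gradients and Hessians of $g$ and $d-r$ differ by less than $\sigma$.*

*(d) If $r$ is regular, then $\xi^\top\nabla g>0$ on $\Sigma$.*

*Proof* Let $\chi$ be a smooth cutoff function which equals one near $K_1$ and has compact support in $K_0+B(0,2r^2)$. Near this support, $F=d-r-\kappa|x|^2$ is $C^2$. For $0<\delta<\kappa$ and a mollification $\tilde d$ of $d$ with $|\tilde d-d|<\delta$, put

$$\phi_*=\tilde d-r-\kappa|x|^2+2\delta(1-2\chi).$$

Then $\phi_*>F+\delta$ off the support of $\chi$, and $\phi_*<F$ on $K_1$. We take $\delta$ and the mollification radius so small that, on the support of $\chi$, the values, gradients and Hessians of $\phi_*$ and $F$ differ by less than $\kappa$.

Apply Proposition 3.5 with $W_0=r-\kappa|x|^2+\delta/2$, and put

$$W=\min(\phi_*,W_0,\phi_1,\dots,\phi_N).$$

On $\overline D$ we have $|W-F|<\kappa$. So $W$ differs from $\min(d,2r)-r$ by less than $\sigma$ and has the signs required in (a). On $\Sigma$ we have $W<2\sigma<r-\sigma<W_0$. Hence $W_0$ is not active there, and all functions active at a point of $\Sigma$ have their jets in $\mathcal J$. If $r$ is regular, Lemma 3.7 and (3.3) show that they increase along $\xi$. On $K_1$ only $\phi_*$ is active.

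Lemma 3.6, with $C=\Sigma$ and $\Lambda=1/\varepsilon$, now gives a smooth function which satisfies (a)–(d) on $\overline D$. These properties are stable under small perturbations in $C^2(\overline D)$, so some polynomial $g_0$ has them on $\overline D$ as well. Finally, put

$$g=g_0+\big(|x|/(R-\tfrac12)\big)^{2k}.$$

For $k\to\infty$ the added term tends to zero in $C^2$ on $\overline{B(0,R-1)}$, and it eventually exceeds $|g_0|$ outside $D$. In between, $g_0$ is positive. So $g$ has all the properties for large $k$. □

We define $G^\varepsilon=-g$. Theorem 3.2(a) follows from parts (a) and (b) of the proposition.

### 3.5 The second order points of $P^\varepsilon$

We prove Theorem 3.2(b). After scaling $f$ we may assume that $\nu=-\nabla f(y)$ is a unit vector. Put $H=D^2f(y)$ and $\lambda=|\nabla g(y)|$. As $y$ is a second order point,

$$g(y)=0,\qquad\nabla g(y)=\lambda\nu,\qquad D^2g(y)\succeq-\lambda H\ \text{ on }\nu^\perp.$$

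Since $|H|<1/\varepsilon$, Proposition 3.8 yields $y\in\Sigma$ and $jg(y)\in\mathcal J$. Let $(z,p,X)$ and $x$ be given by Lemma 3.7. Then

$$|\lambda-1|<\sigma,\qquad|p-\nu|<2\sigma,\qquad|y-(x+rp)|<3\sigma,\qquad X\succeq\kappa I-\lambda H\ \text{ on }\nu^\perp.\tag{3.4}$$

Let $\Pi h=h+t(h)p$, with $t(h)=-\nu^\top h/\nu^\top p$, be the projection onto $\nu^\perp$ along $p$. For small $h$ with $x+h\in M$ we have

$$d(z+\Pi h)\le|z+\Pi h-x-h|=d(z)+t(h).$$

On the other hand, $(z,p,X)\in J^-d$ implies

$$d(z+\Pi h)\ge d(z)+p^\top h+t(h)+\tfrac12(\Pi h)^\top X\,\Pi h+o(|h|^2).$$

Together with (3.4) we obtain

$$-p^\top h\ \ge\ \tfrac\kappa2|\Pi h|^2-\tfrac\lambda2(\Pi h)^\top H\,\Pi h+o(|h|^2)\qquad\text{for }x+h\in M.\tag{3.5}$$

Define $q$ by

$$q(x+h)=-p^\top h+\tfrac12h^\top(H+\varepsilon|H|I)h.$$

By (3.4), the point $x$ and the polynomial $q$ satisfy the three estimates of the theorem.

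Assume that $x$ is not a strict local minimizer of $q$ on $M$. Then there are nonzero $h_k\to0$ with $x+h_k\in M$ and $q(x+h_k)\le0$. This inequality and (3.5) give $p^\top h_k=O(|h_k|^2)$. So a subsequence of $h_k/|h_k|$ converges to a unit vector $e\perp p$. Inserting (3.5) into $q(x+h_k)\le0$ and passing to the limit, we find

$$e^\top He+\varepsilon|H|-\lambda(\Pi e)^\top H\,\Pi e+\kappa|\Pi e|^2\le0.\tag{3.6}$$

However, $e\perp p$ and (3.4) imply $|\Pi e|\ge1$ and $|\Pi e-e|\le3\sigma$. Hence

$$|\lambda(\Pi e)^\top H\,\Pi e-e^\top He|\le8\sigma|H|\le\varepsilon|H|.$$

The left hand side of (3.6) is therefore at least $\kappa$, a contradiction. □

### 3.6 Nondegenerate local minimizers

We prove Theorem 3.2(c). For an interior point $\bar x$ it holds with $x^\varepsilon=\bar x$. So let $A$, $\bar\nu$ and $\bar\mu$ be as in Definition 2.1(ii), and let $U$ be a small ball around $\bar x$. Below, $\varepsilon$ is small, and the constants in $O(\cdot)$ do not depend on it.

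By Lemma 2.2 and Theorem 3.2(a), the minimizers of $f$ on $M^\varepsilon\cap\overline U$ converge to $\bar x$. Hence $U$ contains a local minimizer of $P^\varepsilon$.

Now let $y\in U$ be any second order point. Section 3.5 applies and supplies $x$ and $p$. With $\mu=|\nabla f(y)|$, the triple $(x,p,\mu)$ is arbitrarily close to $(\bar x,\bar\nu,\bar\mu)$ if $U$ and $\varepsilon$ are small. From $z=x+d(z)p$ and (2.1) we get $(x,p)\in NA$, and (3.4) gives

$$y=x+rp+O(\sigma),\qquad\Psi_r(x,p,\mu)=O(\sigma).\tag{3.7}$$

Projection onto $A$ shows that each point of $B(x+rp,2r^2)$ has the form $x'+s\nu'$, where $s=r+O(r^2)$ and $(x',\nu')\in NA$ is at distance $O(r)$ from $(x,p)$. By (2.1), we have $d=d_A$ on this ball. Thus $x+rp\in K_0$, and Proposition 3.8(c) applies on the ball $B_y=B(x+rp,r^2)$, which contains $y$.

Let $\mu_y=\mu/|\nabla g(y)|$ be the multiplier of $y$, and consider the augmented Lagrangian

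$$\ell=f+\mu_yg+\tfrac\Lambda2g^2.$$

It satisfies $\nabla\ell(y)=0$. For fixed $\Lambda$, its Hessian at $x'+s\nu'\in B_y$ is

$$D^2f+(\mu_y+\Lambda g)\,D^2d_A+\Lambda\nu'\nu'^\top+O(\sigma),$$

where $\mu_y+\Lambda g$ is close to $\bar\mu$. We decompose this matrix according to (2.2). The tangential block is close to the Hessian of $f|_A$ at $\bar x$, so it is uniformly positive definite. The mixed block is bounded by a constant $C$ which does not depend on $\Lambda$, once $\varepsilon$ is small. Since $1/s\to\infty$, the normal block is at least $(\Lambda-C)I$.

If we fix $\Lambda$ large and then take $\varepsilon$ small, $D^2\ell$ is therefore positive definite on $B_y$. It follows that $y$ is a nondegenerate KKT point of Morse index zero, and that

$$f(y')>f(y)\quad\text{for every zero }y'\ne y\text{ of $g$ in }B_y.\tag{3.8}$$

Finally, the derivative of $\Psi_0$ at $(\bar x,\bar\nu,\bar\mu)$ is nonsingular, and $\Psi_r\to\Psi_0$ in $C^1$ near this point. On a fixed neighborhood of it, the maps $\Psi_r$ with small $r$ are thus injective with uniformly Lipschitz inverses. By (3.7), any two second order points $y,y'\in U$ satisfy $|y-y'|=O(\sigma)=O(r^3)$. Hence $y'\in B_y$ and $y\in B_{y'}$. Applying (3.8) in both directions shows $y=y'$. This completes the proof of Theorem 3.2. □

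### 3.7 Semialgebraic feasible sets

We prove Theorem 3.3, using standard facts on semialgebraic sets from [3, Chaps. 2 and 9].

The semialgebraic function $d$ has finitely many Clarke critical values [4], so $r$ is regular for small $\varepsilon$. Along the flow of $-\xi$ in $\Sigma$, the function $d$ decreases at rate at least one by (3.3), and $g$ decreases by Proposition 3.8(d). Stopping this flow at $d=r-\sigma$ gives a deformation retraction of $M^\varepsilon$ onto $\{d\le r-\sigma\}$. For small $s>0$, the set $M$ is a deformation retract of $\{d\le s\}$. This shows part (a).

For part (b), partition $M$ into finitely many smooth semialgebraic manifolds, and let $A_1,\dots,A_m$ be those of dimension less than $n$. The bundles $NA_j$ are pairwise disjoint. Their union contains the set

$$\mathcal N=\{(x,\nu)\,|\ x\in M,\ |\nu|=1,\ d(x+s\nu)=s\text{ for some }s>0\}.$$

On $NA_j$ consider the semialgebraic function

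$$\varrho(x,\nu)=\max\{s\in[0,1]\,|\ d(x+s\nu)=s\}.$$

Outside a semialgebraic subset of dimension at most $n-2$, it is locally zero or locally bounded below by a positive constant. Let $Z$ be the union of these exceptional subsets and of the sets $\overline{NA_j}\setminus NA_j$. Then $\dim Z\le n-2$.

A pair in $\overline{\mathcal N}\setminus Z$ lies in exactly one $NA_j$ and in the closure of no other. The function $\varrho$ cannot vanish identically near it, so it is locally bounded below by a positive constant. Thus $A_j$ is active at this pair.

For almost every $c$, the function $f=f_0+c^\top x$ has the following properties.

1. Its critical points in $\mathbb R^n$ are nondegenerate, and none lies on $\partial M$.
2. We have $\nabla f(x)+\mu\nu\ne0$ for all $(x,\nu)\in Z$ and $\mu\in\mathbb R$.
3. For each $A_j$, zero is a regular value of the map $\Psi_0$ from (2.3).

Indeed, $\partial M$ and $Z\times\mathbb R$ have dimension less than $n$, so their $C^1$ images are null sets. Moreover, Sard's theorem holds for $C^1$ maps between manifolds of equal dimension.

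Fix such a $c$. Suppose that points $x_k$ are local minimizers on $M$ of $C^2$ functions $q_k$, and that $jq_k(x_k)\to jf(\bar x)$ with $\bar x\in\partial M$. We claim that $\bar x$ is a nondegenerate local minimizer of $P$, and that its active manifold contains $x_k$ for large $k$.

By property 1, the vectors $\nu_k=-\nabla q_k(x_k)/|\nabla q_k(x_k)|$ are defined for large $k$ and converge to $\bar\nu=-\nabla f(\bar x)/|\nabla f(\bar x)|$. For small $s$, the ball $B(x_k+s\nu_k,s)$ lies in $\{q_k<q_k(x_k)\}$ and so misses $M$. Thus $(x_k,\nu_k)\in\mathcal N$. By property 2 we have $(\bar x,\bar\nu)\in\overline{\mathcal N}\setminus Z$, so some $A_j$ is active there, and (2.1) gives $x_k\in A_j$ for large $k$. The Hessians of $q_k|_{A_j}$ at $x_k$ are positive semidefinite. Hence so is the Hessian of $f|_{A_j}$ at $\bar x$, and by property 3 it is positive definite. This proves the claim.

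With $q_k=f$, the claim shows that each limit of local minimizers of $P$ on $\partial M$ is a nondegenerate local minimizer and is isolated among the local minimizers. At interior points the same follows from property 1. By compactness, $P$ has finitely many local minimizers, and all are nondegenerate.

Now let second order points of $P^{\varepsilon_k}$ converge to $\bar x$, with $\varepsilon_k\to0$. If $\bar x$ is an interior point of $M$, it is a nondegenerate local minimizer by property 1. If $\bar x\in\partial M$, the same follows from Theorem 3.2(b) and the claim. For small $\varepsilon$, all second order points of $P^\varepsilon$ therefore lie in the neighborhoods from Theorem 3.2(c). This gives the bijection. □

### 3.8 Minimizers and maximizers at the same time

We turn to Theorem 3.4. From now on $F$, $K$ and $\varepsilon$ are as in that theorem, and $D=B(0,R)$ contains $K$. Let $\mathcal O_{\min}$ be the open set of all pairs $(y,c)$ such that $F(x)-c'^\top x$ has a strict local minimizer in $B(y,\varepsilon)$ for some $c'\in B(c,\varepsilon)$. Define $\mathcal O_{\max}$ in the same way with maximizers.

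**Lemma 3.9** *There are $v,w\in C^\infty(\mathbb R^n)$ such that, for all $x\in\overline D$,*

$$F(x)-\varepsilon<v(x)<F(x)<w(x)<F(x)+\varepsilon,$$

$$D^2w(x)\succeq0\ \Rightarrow\ (x,\nabla w(x))\in\mathcal O_{\min},\qquad D^2v(x)\preceq0\ \Rightarrow\ (x,\nabla v(x))\in\mathcal O_{\max}.$$

*Proof* By symmetry it suffices to construct $w$. Let $0<\kappa<\varepsilon/(R+1)^2$ and $F_+=F+\kappa(R^2-|x|^2)$. The set

$$\mathcal J=\{(y,c,X)\,|\ (y,c)\in\mathcal O_{\min}\text{ or $X$ has a negative eigenvalue}\}$$

is open and downward closed.

It contains every jet $(y,c,X)$ at distance less than $\kappa$ from some $(z,p,Y)\in J^-F_+$ with $z\in D$. Indeed, put $c'=p+2\kappa z$. If $X\succeq0$, then the jet $(z,c',Y+2\kappa I)\in J^-F$ has a positive definite matrix. So $z$ is a strict local minimizer of $F(x)-c'^\top x$, and $(y,c)\in\mathcal O_{\min}$.

For $\zeta\in\partial D$ and a sufficiently large constant $C$, the function

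$$x\mapsto F_+(\zeta)+\tfrac\kappa2+C\big(1-\exp(\zeta^\top x-R^2)\big)$$

exceeds $F_+$ on $\overline D$. Its Hessian has a negative eigenvalue everywhere. A minimum $W_0$ of finitely many such functions satisfies $W_0<F_++\kappa$ on $\partial D$.

Proposition 3.5 with $\delta=\kappa$ now gives a finite minimum of smooth functions which lies strictly between $F_+$ and $F_++\kappa$ and has all its active jets in $\mathcal J$. Lemma 3.6(a) yields $w$. □

The function $w$ may have many new local maximizers, and $v$ many new local minimizers. We remove both by an equation whose coefficients depend on the position of the solution between $v$ and $w$.

**Lemma 3.10** *There are $u\in C^\infty(\overline D)$ with $v<u<w$ and an operator $Lh=\operatorname{tr}(\hat a(x)D^2h)$, with $\hat a$ smooth and positive definite on $\overline D$, such that*

$$(x,\nabla u(x))\in\mathcal O_{\min}\ \text{ on }\overline{\{Lu>0\}},\qquad(x,\nabla u(x))\in\mathcal O_{\max}\ \text{ on }\overline{\{Lu<0\}}.\tag{3.9}$$

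*Proof* By Lemma 3.9 there is a smooth function $b_1\ge0$ with compact support in $\mathcal O_{\min}$ such that $b_1(x,\nabla w(x))>\Delta w(x)$ on the compact set $\{x\in\overline D\,|\ D^2w(x)\succeq0\}$. At each $x\in\overline D$, some positive definite matrix $a_1$ satisfies

$$\operatorname{tr}(a_1D^2w(x))<b_1(x,\nabla w(x)).\tag{3.10}$$

On the compact set just mentioned we take the identity. Elsewhere we give a large weight to a direction of negative curvature. Condition (3.10) is open in $x$ and convex in $a_1$, so a partition of unity makes $a_1$ a smooth function of $x$. In the same way we find $a_2$, and $b_2\ge0$ with compact support in $\mathcal O_{\max}$, such that

$$\operatorname{tr}(a_2(x)D^2v(x))>-b_2(x,\nabla v(x)).$$

Let $\Theta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put

$$\theta(x,z)=\Theta\Big(\frac{z-v(x)}{w(x)-v(x)}\Big),\qquad a=\theta a_1+(1-\theta)a_2,\qquad b=\theta b_1-(1-\theta)b_2.$$

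By Theorem 2.4(a) there is a smooth solution of

$$\operatorname{tr}(a(x,u)D^2u)=b(x,u,\nabla u)\ \text{ in }D,\qquad u=\tfrac12(v+w)\ \text{ on }\partial D.$$

Assume that $u-w$ has a nonnegative maximum. It is attained at an interior point, where $\theta=1$, $\nabla u=\nabla w$ and $D^2u\preceq D^2w$. At this point

$$b_1(x,\nabla w)=\operatorname{tr}(a_1D^2u)\le\operatorname{tr}(a_1D^2w),$$

in contradiction to (3.10). Hence $u<w$, and likewise $u>v$.

Put $\hat a(x)=a(x,u(x))$. If $Lu(x)>0$, then $(x,\nabla u(x))$ lies in the support of $b_1$. If $Lu(x)<0$, it lies in the support of $b_2$. This gives (3.9). □

If $(x,\nabla u(x))\notin\mathcal O_{\min}$, then $Lu\le0$ near $x$. So $D^2u(x)$ has a negative eigenvalue or vanishes. Before passing to a polynomial we have to deal with the second possibility.

Let $E_x$ be the space of symmetric matrices $X$ with $\operatorname{tr}(\hat a(x)X)=0$. Its nonzero elements are indefinite. Given $x\in K$ and $X\in E_x$, solve $Lh=0$ in $B(x,\rho)$ with boundary values $\frac12(\cdot-x)^\top X(\cdot-x)$. Rescaling to the unit ball and the Schauder estimates show $D^2h(x)\to X$ for $\rho\to0$. By Theorem 2.4(b) and compactness, there are thus solutions $h_1,\dots,h_m$ of $Lh=0$ on $D$ whose Hessians span $E_x$ for all $x$ near $K$.

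By the parametric transversality theorem, for almost all $t\in\mathbb R^m$ the orthogonal projection of $D^2(u+\sum_it_ih_i)(x)$ onto $E_x$ is transversal to the zero section near $K$. We replace $u$ by such a function with small $t$. This does not change $Lu$, and on $K$ it preserves (3.9) and the estimate $|u-F|<\varepsilon$.

For $n\ge3$ we have $\dim E_x=n(n+1)/2-1>n$, so $D^2u$ has no zero in $K$. At every $x\in K$ we then have

$$\begin{aligned}&(x,\nabla u(x))\in\mathcal O_{\min}\ \text{ or }\ D^2u(x)\text{ has a negative eigenvalue},\\&(x,\nabla u(x))\in\mathcal O_{\max}\ \text{ or }\ D^2u(x)\text{ has a positive eigenvalue}.\end{aligned}\tag{3.11}$$

These conditions are stable under $C^2$ approximation of $u$ by polynomials, and they imply both assertions of the theorem.

For $n=2$, (3.11) can fail only at finitely many points $x_j\in K$, all with $D^2u(x_j)=0$. Near such a point $Lu$ does not change sign, and $Lu(x_j)=0$. So the gradient of $Lu$ vanishes at $x_j$. This means that the derivative of $D^2u$ at $x_j$ maps $\mathbb R^2$ into $E_{x_j}$, and by transversality it is bijective.

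Approximate $u$ in $C^3$ by polynomials which have the same third order Taylor polynomial as $u$ at each $x_j$. The Hessian of every sufficiently good approximation is indefinite on a fixed punctured neighborhood of $x_j$. The point $x_j$ itself is not a local extremum of any linear perturbation, since the quadratic Taylor term vanishes and the cubic one does not. On the rest of $K$, (3.11) persists. This completes the proof of Theorem 3.4. □

### 3.9 Two examples

The first example shows that the standard mollifier used in [14, 15] cannot replace our construction.

**Example 3.11** Let

$$F(x_1,x_2)=3\min(|x_1|,|x_2|)-\max(|x_1|,|x_2|),\qquad G(x)=x_3-F(x_1,x_2).$$

The set $M=\{G\ge0\}\cap[-1,1]^3$ is a finite union of polyhedra. At each of its points near the origin, one of the directions $(\pm1,0,-1)$, $(0,\pm1,-1)$ is feasible. So no objective with gradient close to $(0,0,1)$ has a local minimizer there.

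Mollification turns $G$ into $x_3-\varepsilon u(x_1/\varepsilon,x_2/\varepsilon)$. Here $u=\eta*F$, and the radial function $\eta$ is the two-dimensional marginal of the mollifier. By symmetry, $\nabla u(0)=0$ and $D^2u(0)=\frac12\Delta u(0)I$. Writing $F=s\gamma(\vartheta)$ in polar coordinates, we find

$$\Delta u(0)=\int F\,\Delta\eta=\int_0^{2\pi}\gamma\,d\vartheta\int_0^\infty s\,(s\eta')'\,ds=8(3-2\sqrt2)\int_0^\infty\eta\,ds>0.$$

So for every small $\varepsilon$, the objective $x_3$ has a nondegenerate local minimizer at $(0,0,\varepsilon u(0))$ under the mollified constraint. By scaling, this minimizer persists for all linear objectives in a neighborhood which does not depend on $\varepsilon$.

The second example shows that Theorem 3.4 fails with $c'=c$, even if non-strict minimizers of the original function are admitted.

**Example 3.12** Let $\varphi:[-1,1]\to\mathbb R$ be convex and $1$-Lipschitz, with $\varphi(0)=0$ and a dense set of kinks. Put

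$$\psi(c)=\max(c_2,\varphi(c_1)),\qquad F(x)=\max_{c\in[-1,1]^2}\big(c^\top x-\psi(c)\big),\qquad K=[-6,6]^2.$$

The function $F$ is convex. For $c\in(-1,1)^2$, the minimizers of $F(x)-c^\top x$ form the set $\partial\psi(c)$. They lie on the line $x_2=1$ if $c_2>\varphi(c_1)$, and on $x_2=0$ if $c_2<\varphi(c_1)$.

Assume that $u\in C^2$ satisfies $|u-F|<1/4$ on $K$ and that, for all $c$, each local minimizer of $u(x)-c^\top x$ in $K$ lies within $1/4$ of a minimizer of $F(x)-c^\top x$. We have $F(x)\ge|x_1|+|x_2|-1$ and $F(0)\le1$. Hence for $c\in[-\frac12,\frac12]^2$ the minimum of $u(x)-c^\top x$ over $K$ is attained only in the interior.

Let $c=(s,\varphi(s))$ with $|s|<1/2$, and let $t\in\{1/3,2/3\}$. Then this minimum is attained on the line $x_2=t$. Otherwise, on one side of the line, the minimum would be smaller than all boundary values. A local minimizer would then persist on that side when $c_2$ is changed slightly in either direction, contrary to our assumption.

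With $m_t(s)=\min_{|x_1|\le6}(u(x_1,t)-sx_1)$, the number $m_t(s)-t\varphi(s)$ is thus the same for both values of $t$. That is,

$$\varphi=3\,(m_{2/3}-m_{1/3})\quad\text{on }(-\tfrac12,\tfrac12).$$

The critical values of the $C^1$ functions $\partial_1u(\cdot,t)$ on $[-6,6]$ form a compact null set. On some interval outside this set, both functions $m_t$ are minima of finitely many $C^1$ functions. They are therefore $C^1$ on a subinterval, which contradicts the density of the kinks of $\varphi$.
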